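# Optimal Investment with Switching Poisson Returns: A Short Proof for Every Switching Rate

Claude

*Autonomous unpublished manuscript*

An investor divides a dollar between two assets that pay Poisson cash flows with known intensities $\lambda>\mu\ge0$. The assets exchange intensities at the jump times of an unobserved Poisson process of rate $a$, and the investor learns only from the payments received. When $a$ is large enough or $\mu=0$, it is known that expected discounted income is maximized by always holding the asset that is more likely to be the better one. We give a short, self-contained proof that covers every $a\ge0$ and every positive discount rate. Written in terms of the posterior odds, the Bellman equation is solved by Picard iteration when $a>0$ and by a power function when $a=0$. Optimality then follows from one monotonicity property of the solution.

**KEY WORDS:** two-armed bandit; switching arms; myopic policy; Bellman equation; asset allocation.

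## 1. INTRODUCTION

An investor who is unsure of the distribution of returns has two reasons to hold an asset: it produces income, and it produces information. If the distribution changes over time, information goes stale and learning never ends. One might then expect the investor to give up some income in order to experiment. We study a model, due in this form to Donchev, Rachev, and Steigerwald (2002), in which such a sacrifice never pays. We refer to their paper as DRS.

Two assets generate unit cash payments, one with intensity $\lambda$ and the other with intensity $\mu$, where $\lambda>\mu\ge0$. Put $\varepsilon=\lambda-\mu$. Let $Z_t$ be the indicator of the hypothesis $H_1$ that asset 1 has the lower intensity at time $t$. The process $\{Z_t\}$ is an unobserved Markov chain that changes state at rate $a\ge0$, and $P(Z_0=1)=x$.

Let $N_i(t)$ count the payments received from asset $i$, and let $F_t$ be the history of $(N_1,N_2)$ up to time $t$. A policy $\pi=\{U_t\}$ is an $F_t$-predictable process with values in $[0,1]$, which gives the share of one dollar placed in asset 1. Given the path of $Z$, the processes $N_1$ and $N_2$ have no common jumps, and their intensities are

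$$
U_t(\lambda-\varepsilon Z_t)\qquad\text{and}\qquad(1-U_t)(\mu+\varepsilon Z_t).\tag{1.1}
$$

This is the model analyzed in Section 3 of DRS. Write $x_t=P(Z_t=1\mid F_t)$ for the *a posteriori* probability of $H_1$. At discount rate $\beta>0$, expected discounted income equals $\lambda/\beta+\varepsilon v^\pi(x)$, where

$$
v^\pi(x)=-E_x^\pi\int_0^\infty e^{-\beta t}\,[U_tx_t+(1-U_t)(1-x_t)]\,dt.\tag{1.2}
$$

The investor seeks to maximize (1.2). The *myopic* policy attends to current income alone. It sets $U_t=\varphi(x_{t-})$, where

$$
\varphi(x)=\begin{cases}1,&x<\frac12,\\ \frac12,&x=\frac12,\\ 0,&x>\frac12.\end{cases}\tag{1.3}
$$

Without switching, this is the Poisson version of the two-armed bandit of Feldman (1962), studied by Presman (1990) and Presman and Sonin (1990). Feldman's argument interchanges two consecutive trials; see also Chen, Lin, and Zhang (2022). It does not carry over directly, because with switching the order of the observations affects the posterior.

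For switching arms with $\mu=0$, Donchev and Yushkevich (1997) prove that the myopic policy is average optimal, and Donchev (1999) treats the discounted problem. For general $\mu$, Donchev (1998) proves optimality when $a$ is sufficiently large. The main result of DRS, their Theorem 3.2, states that (1.3) maximizes (1.2) for all $a\ge K(\mu)$, where $K$ is a nondecreasing function with $K(0)=0$. Its proof constructs a solution of a delay equation on an infinite half-line, bounds the solution and its derivative by explicit functions when $\mu/a$ is small, and refers to Donchev's work for the final inequality.

We prove the theorem with $K\equiv0$. We know of no earlier proof that covers all $a>0$ when $\mu>0$. The outer scheme is that of Donchev and DRS: solve the Bellman equation on half of the state space, reflect the solution, and check an inequality on the other half. The normalizing factor in (3.8) and the affine particular solution in (3.11) also appear in DRS. The simplification has two sources. We work with the odds instead of their logarithm, which turns the existence question into an initial value problem on $[0,1]$. We then replace all the estimates by a monotonicity property of the second derivative. No result of the papers above is used in the proof.

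Section 2 describes the policy, and Section 3 proves its optimality. Section 4 treats $a=0$, where the solution is explicit. Two short appendices derive the filter and solve the equation for $a>0$.

## 2. DESCRIPTION OF OPTIMAL POLICY

Suppose that $x_t<\frac12$, so that the dollar is in asset 1. While no payment arrives, confidence in that asset erodes and $x_t$ drifts toward $\frac12$. The picture for $x_t>\frac12$ is symmetric. At $\frac12$ the dollar is split evenly, and the absence of payments says nothing about which asset is better. The posterior therefore rests at $\frac12$ until the next payment. The effect of a payment depends on $\mu$.

**Case 1.** If $\mu=0$, a payment identifies the asset that is currently better, and $x_t$ jumps to $0$ or $1$.

**Case 2.** If $\mu>0$, a payment is inconclusive. The odds $x_t/(1-x_t)$ are multiplied by

$$
\rho=\mu/\lambda<1
$$

after a payment from asset 1, and divided by $\rho$ after a payment from asset 2.

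In both cases, while the investor holds asset 1 with odds $r\le1$, a jump leads to $\rho r\le r$. The equation for the value at $r$ thus involves only smaller odds, and it can be solved forward from $r=0$.

## 3. FORMAL RESULTS

We first record the dynamics of $\{x_t\}$. Let

$$
\nu_1(x)=\mu x+\lambda(1-x),\quad \nu_2(x)=\lambda x+\mu(1-x),\quad
J_1(x)=\frac{\mu x}{\nu_1(x)},\quad J_2(x)=\frac{\lambda x}{\nu_2(x)}.
$$

If $\nu_i(x)=0$, the value of $J_i(x)$ is immaterial and we set it equal to $x$.

**Theorem 3.1.** *Under any policy, the $F_t$-intensities of $N_1$ and $N_2$ are $U_t\nu_1(x_{t-})$ and $(1-U_t)\nu_2(x_{t-})$. A payment from asset $i$ moves the posterior from $x_{t-}$ to $J_i(x_{t-})$. Between payments it is absolutely continuous, with*

$$
x_t'=\varepsilon(2U_t-1)x_t(1-x_t)+a(1-2x_t).\tag{3.1}
$$

**Proof.** See Appendix 1. □

With $U_t=\varphi(x_{t-})$, the drift in (3.1) never points away from $\frac12$, and it vanishes at $\frac12$. The path described in Section 2 therefore solves (3.1) between payments and is determined by the past payments. Hence (1.3) does define a policy.

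**Theorem 3.2.** *Let $\lambda>\mu\ge0$, $a\ge0$ and $\beta>0$. For every $x\in[0,1]$, the policy (1.3) maximizes (1.2). Moreover, a policy is optimal if and only if, with probability one, $U_t=\varphi(x_t)$ for almost every $t$ such that $x_t\ne\frac12$.*

The proof uses the linear operator

$$
Aw(r)=(\beta+a-ar)\,w(r)+\lambda[w(r)-w(\rho r)]-b(r)\,w'(r),\qquad b(r)=a(1-r^2)+\varepsilon r.\tag{3.2}
$$

Since $\lambda\rho=\mu$ and $b'(r)=\varepsilon-2ar$, differentiation gives

$$
(Aw)'(r)=\beta w'(r)+a[(1+r)w'(r)-w(r)]+\mu[w'(r)-w'(\rho r)]-b(r)\,w''(r).\tag{3.3}
$$

We need only the following fact about $A$.

**Theorem 3.3.** *There is a function $h\in C^1([0,1])\cap C^2((0,1])$ such that $Ah=0$ on $[0,1]$, $2h'(1)>h(1)$, and $rh''(r)$ is positive and increasing on $(0,1]$.*

**Proof.** See Section 4 for $a=0$ and Appendix 2 for $a>0$. □

**Proof of Theorem 3.2.**

*Step 1. Reduction to an inequality.* For $v\in C^1([0,1])$ put

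$$
\begin{aligned}
L_1v(x)&=[\varepsilon x(1-x)+a(1-2x)]v'(x)+\nu_1(x)[v(J_1(x))-v(x)]-x,\\
L_2v(x)&=[-\varepsilon x(1-x)+a(1-2x)]v'(x)+\nu_2(x)[v(J_2(x))-v(x)]-(1-x).
\end{aligned}
$$

The function $G=\beta v-L_1v$ is continuous on $[0,1]$. We claim that it is enough to find $v$ such that

$$
v(x)=v(1-x),\qquad 0\le x\le1,\tag{3.4}
$$

$$
G(x)=0,\qquad 0\le x\le\tfrac12,\tag{3.5}
$$

$$
G(x)>0,\qquad \tfrac12<x\le1.\tag{3.6}
$$

Indeed, (3.4) gives $\beta v(x)-L_2v(x)=G(1-x)$. Apply the chain rule to $e^{-\beta t}v(x_t)$ between payments, add the jumps, and take expectations. The jump terms have bounded predictable integrands, so each $dN_i$ may be replaced by its intensity from Theorem 3.1 times $dt$. Letting the horizon tend to infinity, we obtain for every policy

$$
v^\pi(x)=v(x)-E_x^\pi\int_0^\infty e^{-\beta t}\,[U_tG(x_t)+(1-U_t)G(1-x_t)]\,dt.\tag{3.7}
$$

By (3.5) and (3.6), the integrand is nonnegative, and it vanishes exactly when $x_t=\frac12$ or $U_t=\varphi(x_t)$. Both assertions of the theorem follow, and $v$ is the value function.

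*Step 2. Passage to the odds.* For $0\le x<1$ write

$$
r=\frac{x}{1-x},\qquad v(x)=(1-x)\,w(r).\tag{3.8}
$$

Then

$$
v'(x)=(1+r)w'(r)-w(r),\qquad v''(x)=(1+r)^3w''(r),\tag{3.9}
$$

and $\nu_1(x)v(J_1(x))=\lambda(1-x)w(\rho r)$. Consequently,

$$
\frac{L_1v(x)}{1-x}=\Big[\frac{\varepsilon r}{1+r}+a(1-r)\Big]\big[(1+r)w'(r)-w(r)\big]+\lambda w(\rho r)-\frac{\lambda+\mu r}{1+r}\,w(r)-r.
$$

Collecting terms and using $\varepsilon+\mu=\lambda$, we get

$$
G(x)=(1-x)\,g(r),\qquad g(r)=Aw(r)+r.\tag{3.10}
$$

*Step 3. Construction of $v$.* Take $h$ from Theorem 3.3. For $0\le r\le1$ set

$$
w(r)=Ch(r)-\frac{a+(a+\beta)r}{\beta(\beta+2a)},\qquad C=\frac1{(\beta+2a)\,[2h'(1)-h(1)]}>0.\tag{3.11}
$$

The operator $A$ sends the functions $1$ and $r$ to $\beta+a-ar$ and $(\beta+a)r-a$. It therefore sends $a+(a+\beta)r$ to $\beta(\beta+2a)r$, and so $g=0$ on $[0,1]$. The constant $C$ is chosen so that $2w'(1)=w(1)$.

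Define $v$ on $[0,\frac12]$ by (3.8), and extend it to $[0,1]$ by (3.4). Then (3.5) holds. By (3.9), $v'(\frac12)=0$, so the extension belongs to $C^1([0,1])\cap C^2((0,1))$, and $v''>0$ on $(0,1)$.

Formula (3.8) now defines $w$ on $[0,\infty)$, and (3.4) becomes $w(r)=rw(1/r)$. Put $n(r)=rw''(r)$. Theorem 3.3 and two differentiations of this identity give

$$
n\text{ is positive and increasing on }(0,1],\qquad n(r)=\frac{n(1/r)}{r}\quad(r>0).\tag{3.12}
$$

In particular, $n(r)\le n(1)$ for all $r>0$.

*Step 4. Proof of (3.6).* The function $g$ is continuously differentiable on $(0,\infty)$ and vanishes on $[0,1]$. Hence $g(1)=g'(1)=0$. By (3.3) and (3.9),

$$
g'(r)=1+\beta w'(r)+a\big[v'(x)+(r^2-1)w''(r)\big]+Q(r),\tag{3.13}
$$

where

$$
Q(r)=\mu[w'(r)-w'(\rho r)]-\varepsilon n(r).
$$

The bracket in (3.13) vanishes at $r=1$. It is nonnegative for $r\ge1$, because $v$ is convex and $v'(\frac12)=0$.

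We claim that $Q(r)\ge Q(1)$ for $r\ge1$. If $\mu=0$, this is the inequality $n(r)\le n(1)$. If $\mu>0$, then $\varepsilon=\mu\int_\rho^1s^{-2}\,ds$, so

$$
Q(r)=\mu\int_\rho^1\big[s\,n(rs)-n(r)\big]\frac{ds}{s^2}.
$$

It is therefore enough to show that

$$
s\,n(rs)-n(r)\ \ge\ s\,n(s)-n(1),\qquad 0<s\le1\le r.\tag{3.14}
$$

If $rs\le1$, then $n(rs)\ge n(s)$ and $n(r)\le n(1)$, which gives (3.14). If $rs\ge1$, then (3.12) gives

$$
s\,n(rs)-n(r)=\frac1r\Big[n\Big(\frac1{rs}\Big)-n\Big(\frac1r\Big)\Big]\ \ge\ 0\ \ge\ s\,n(s)-n(1).
$$

This proves the claim.

Subtracting $g'(1)=0$ from (3.13), we conclude that

$$
g'(r)\ge\beta[w'(r)-w'(1)],\qquad r\ge1.
$$

Integrate from $1$ to $r$ and use $w'(1)=w(1)/2=v(\frac12)$. This gives $g(r)\ge\beta[w(r)-(1+r)v(\frac12)]$. Multiplying by $1-x$, we obtain

$$
G(x)\ge\beta\big[v(x)-v(\tfrac12)\big],\qquad \tfrac12\le x\le1,
$$

where the endpoint $x=1$ follows by continuity. The right-hand side is positive for $x>\frac12$, since $v$ is strictly convex and $v'(\frac12)=0$. Thus (3.6) holds. □

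Theorem 3.2 contains the main theorem of DRS, with $K(\mu)=0$ for every $\mu$. Since $\varphi$ does not involve $\beta$, the same policy is optimal at all discount rates.

## 4. THE CASE $a=0$

Without switching, the equation $Ah=0$ has a power solution, as is familiar for Poisson bandits; see Presman (1990).

**Theorem 4.1.** *Let $a=0$. The equation*

$$
\beta+\lambda(1-\rho^\kappa)-\varepsilon\kappa=0\tag{4.1}
$$

*has a unique root $\kappa>1$, and $h(r)=r^\kappa$ has the properties listed in Theorem 3.3. The value function is symmetric about $\frac12$ and equals*

$$
v(x)=\frac1\beta\left[\frac{x^\kappa(1-x)^{1-\kappa}}{2\kappa-1}-x\right],\qquad 0\le x\le\tfrac12.\tag{4.2}
$$

**Proof.** The left-hand side of (4.1) is concave in $\kappa$, equals $\beta>0$ at $\kappa=1$, and tends to $-\infty$. It therefore has exactly one root $\kappa>1$. For $h(r)=r^\kappa$, formula (3.2) shows that $Ah$ is $r^\kappa$ times the left-hand side of (4.1), so $Ah=0$. Also, $2h'(1)-h(1)=2\kappa-1>0$, and $rh''(r)=\kappa(\kappa-1)r^{\kappa-1}$ is positive and increasing.

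This establishes Theorem 3.3, and with it Theorem 3.2, for $a=0$. Substituting $h$ into (3.11) and (3.8) gives (4.2). □

## 5. PROOF OF THEOREM 3.1 (APPENDIX 1)

This is the standard Bayes calculation for point processes; see Brémaud (1981). Conditioning (1.1) on $F_t$ gives the stated intensities, because $x_t=x_{t-}$ for almost every $t$.

Fix a record of payments on $[0,t]$. Given the path of $Z$, its likelihood is the product of the relevant intensities (1.1) at the payment times, multiplied by the exponential of minus the integrated total intensity. The factors $U_s$ and $1-U_s$ in the product are determined by the record, so they cancel in Bayes' formula. Omit them, and call what remains $\Lambda_t$.

With the record held fixed, let $p_t$ and $q_t$ be the averages of $\Lambda_t(1-Z_t)$ and $\Lambda_tZ_t$ over the prior law of $Z$. Then $x_t=q_t/(p_t+q_t)$. A payment from asset 1 replaces $(p,q)$ by $(\lambda p,\mu q)$, and a payment from asset 2 replaces it by $(\mu p,\lambda q)$. These are the jumps $J_1$ and $J_2$.

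The total intensity is $\mu+\varepsilon U_t$ in state $0$ and $\lambda-\varepsilon U_t$ in state $1$. Between payments, the forward equations of the chain therefore read

$$
p_t'=a(q_t-p_t)-(\mu+\varepsilon U_t)p_t,\qquad q_t'=a(p_t-q_t)-(\lambda-\varepsilon U_t)q_t.
$$

Substituting these into $x_t'=(p_tq_t'-q_tp_t')/(p_t+q_t)^2$ gives (3.1). □

## 6. PROOF OF THEOREM 3.3 (APPENDIX 2)

In view of Section 4, we may assume that $a>0$. The function $b$ is concave, so $b\ge\min(a,\varepsilon)>0$ on $[0,1]$. The problem $Ah=0$, $h(0)=1$ is equivalent to $h=1+Tf|_{f=h}$, where

$$
Tf(r)=\int_0^r\frac{(\beta+a-as)f(s)+\lambda[f(s)-f(\rho s)]}{b(s)}\,ds.
$$

Let $M=(\beta+a+2\lambda)/\min(a,\varepsilon)$. Since $\rho s\le s$, induction gives $|T^k1(r)|\le(Mr)^k/k!$. Hence $h=\sum_{k\ge0}T^k1$ converges uniformly and solves $h=1+Th$. The operator $T$ gains one derivative, so $h\in C^\infty([0,1])$.

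Evaluating (3.2) and (3.3) at $r=0$, we find

$$
h'(0)=1+\frac\beta a,\qquad h''(0)=\frac\beta a\Big(2+\frac\beta a\Big)>0.
$$

Differentiating (3.3) once more gives

$$
b(r)h'''(r)=(\beta+a+3ar+\mu-\varepsilon)h''(r)-\mu\rho\,h''(\rho r).
$$

Put $m(r)=rh''(r)$. Since $m'=h''+rh'''$ and $b(r)/r=a/r-ar+\varepsilon$, the last equation becomes

$$
b(r)\,m'(r)=\Big(\beta+a+2ar+\frac ar\Big)m(r)+\mu[m(r)-m(\rho r)],\qquad 0<r\le1.\tag{6.1}
$$

We have $m(0)=0$ and $m'(0)=h''(0)>0$. Suppose that $m'$ had a first zero $r_0\in(0,1]$. Then $m$ would be strictly increasing on $[0,r_0]$, so $m(r_0)>m(\rho r_0)\ge0$. At $r_0$ the right-hand side of (6.1) would be positive and the left-hand side zero, a contradiction. Hence $m$ is positive and increasing on $(0,1]$.

Finally, $(1+r)h'(r)-h(r)$ equals $\beta/a>0$ at $r=0$ and has derivative $(1+r)h''(r)>0$. Its value $2h'(1)-h(1)$ at $r=1$ is therefore positive. □
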